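# A Short Convergence Analysis of Smoothed Optimality Systems for Semi-Linear Elliptic Control Problems with $L^1$-Cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ciaramella, Kartmann and Müller smoothed the projection in the optimality system of an $L^2/L^1$-regularized semi-linear elliptic control problem. They proved that the smoothed system is solvable and that weakly convergent sequences of its solutions converge in $H^1_0\cap L^\infty$ to solutions of the non-smooth system. We give short, self-contained proofs of these results from a single linear elliptic estimate. First, we obtain solutions by inverting a scalar function and minimizing over states, so that no theory of the control-to-state map is needed. Second, we prove convergence by a direct Cauchy argument. Both proofs allow $C^1$ nonlinearities and arbitrary bounded open sets. Third, we derive the rate $\sqrt\varepsilon$ from a convexity inequality, without differentiating a path of solutions.

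**Keywords:** semi-linear elliptic control, sparsity, smoothing, convergence rates

## 1 Introduction

This paper concerns the approximation of stationary points of the optimal control problem

$$
\begin{aligned}
&\text{minimize } J(y,u):=\tfrac12\|y-y_d\|_{L^2}^2+\tfrac\nu2\|u\|_{L^2}^2+\mu\|u\|_{L^1}\\
&\text{subject to } Ay+\varphi(y)=f+u\ \text{ in } H^{-1}(\Omega),
\end{aligned}\tag{1}
$$

where $A$ is a symmetric elliptic operator with homogeneous Dirichlet conditions and $\varphi$ is non-decreasing.

The sparsity caused by the $L^1$-term was analyzed for linear state equations in [11], and regularization errors were estimated in [15]. For semi-linear equations, the authors of [1] expressed the subgradient of this term as a projection of the adjoint state. The resulting optimality system is the case $\varepsilon=0$ of

$$Ay+\varphi(y)=f+u\quad\text{in }H^{-1}(\Omega),\tag{2a}$$

$$\big(A+\varphi'(y)\big)p=y-y_d\quad\text{in }H^{-1}(\Omega),\tag{2b}$$

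$$p+\nu u+\mu P_\varepsilon(-p/\mu)=0\quad\text{in }L^2(\Omega),\tag{2c}$$

where

$$
P_\varepsilon(t):=\tfrac12\big(\rho_\varepsilon(t+1)-\rho_\varepsilon(t-1)\big),\qquad \rho_\varepsilon(t):=\sqrt{t^2+\varepsilon},\tag{3}
$$

so that $P_0=\operatorname{proj}_{[-1,1]}$.

Ciaramella, Kartmann and Müller [3] use the systems with $\varepsilon>0$ in a continuation method. Their main theoretical result is the convergence theorem [3, Theorem 3]. It states that weak $H^1$-limits of solutions $(y,p)$ as $\varepsilon\searrow0$ solve the non-smooth system, and that the convergence is strong in $H^1_0\cap L^\infty$. They also prove the existence of solutions and of accumulation points [3, Theorem 2, Lemma 9], and two conditional rates [3, Theorem 4, Corollary 1]. We reprove all of these statements. The proofs in [3] are the only earlier ones known to us, and ours differ from them as follows.

- **Convergence.** The proof in [3] establishes uniform $L^\infty$-bounds, transfers them to the weak limit and applies Lipschitz estimates for two Nemytskii operators. It then identifies the weak limit and finally upgrades the convergence with a stability estimate. We use that stability estimate at the outset, between two members of the sequence. Strong convergence passes from $p$ to $u$, to $y$, and back to $p$, and the weak-limit stage disappears.
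- **Solvability.** In [3], an auxiliary cost is built with Banach's fixed-point theorem and the implicit function theorem and is shown to be Fréchet differentiable. The existence and optimality theory of [13] is then invoked. We obtain the same cost as the primitive of an inverse function. With the state as the unknown, one differentiation along a line gives (2).
- **Rate.** We replace the implicit function theorem and the integration along a solution path by a pointwise inequality.

The individual tools are known. A smoothed projection formula was studied for parabolic problems in [8]. Barrier and penalty terms are turned into approximate projections in [4, 16]. Going in the opposite direction, as we do, is a Legendre transformation [10, Section 26]; see [14] for a recent use of this duality in optimal control. The state is taken as the only unknown in, e.g., [7], for state-constrained problems. Our rate argument adapts the remainder estimates of smoothing Newton methods [2, 9], combined with the norm gap familiar from semi-smooth Newton methods [5].

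Section 2 fixes the setting and proves the linear estimate. Section 3 treats the scalar smoothing, solvability and convergence, in this order, and Section 4 concludes.

## 2 Notation, assumptions and a preliminary estimate

We write $\|\cdot\|$ and $(\cdot,\cdot)$ for the norm and inner product of $L^2(\Omega)$. The space $H_0^1(\Omega)$ carries the full $H^1$-norm, and $X:=H_0^1(\Omega)\cap L^\infty(\Omega)$ is a Banach space with $\|z\|_X:=\|z\|_{H^1}+\|z\|_{L^\infty}$. As in [3, Theorems 2 and 3], solutions of (2) are triples $(u,y,p)\in L^2(\Omega)\times X\times X$.

**Assumption 1.**

1. $\Omega\subset\mathbb R^n$, $n\in\{2,3\}$, is open and bounded.
2. $f,y_d\in L^2(\Omega)$ and $\mu,\nu>0$.
3. $\langle Ay,z\rangle=\int_\Omega\big(\sum_{i,j}a_{ij}\partial_iy\,\partial_jz+a_0yz\big)\,\mathrm dx$, where $a_{ij}=a_{ji}$ and $a_0\ge0$ belong to $L^\infty(\Omega)$. For some $C_A>0$, we have $\sum_{i,j}a_{ij}\xi_i\xi_j\ge C_A|\xi|^2$ a.e. for all $\xi\in\mathbb R^n$.
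4. $\varphi\in C^1(\mathbb R)$ is non-decreasing.

These hypotheses hold throughout. They are weaker than [3, Assumption 1], which also requires a Lipschitz boundary and a locally Lipschitz second derivative of $\varphi$.

We use the Lax–Milgram lemma, Rellich's compact embedding $H^1_0(\Omega)\hookrightarrow L^2(\Omega)$, and the Sobolev inequality $\|z\|_{L^6}\le C_S\|\nabla z\|$ on $H_0^1(\Omega)$. The only further elliptic result we need is due to Stampacchia [12]; see also [6, Chapter II, Appendix B]. We include its classical proof.

**Lemma 1** (The linear estimate). *There is a constant $K=K(\Omega,C_A)$ such that, for all $0\le c\in L^\infty(\Omega)$ and $v\in L^2(\Omega)$, the equation $(A+c)z=v$ has a unique solution $z\in H_0^1(\Omega)$, and $\|z\|_X\le K\|v\|$.*

*Proof.* The Lax–Milgram lemma gives $z$ and the $H^1$-bound. We may assume $v\ne0$. For $t\ge0$, put $w:=(z-t)^+$ and $m(t):=|\{z>t\}|^{1/6}$. Since $(a_0+c)zw\ge0$, testing with $w$ and using Hölder's inequality gives

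$$
C_AC_S^{-2}\|w\|_{L^6}^2\le(v,w)\le\|v\|\,\|w\|_{L^6}\,m(t)^2 .
$$

With $b:=C_S^2\|v\|/C_A$, it follows that $\tau\,m(t+\tau)\le\|w\|_{L^6}\le b\,m(t)^2$ for all $\tau>0$. Let $m_0:=|\Omega|^{1/6}$ and $t_j:=4bm_0(1-2^{-j})$. Induction yields $m(t_j)\le2^{-j}m_0$, so $z\le4bm_0$ a.e. The same argument applies to $-z$. $\square$

Define

$$
Y:=\{y\in H_0^1(\Omega):Ay\in L^2(\Omega)\},\qquad U(y):=Ay+\varphi(y)-f.\tag{4}
$$

Lemma 1 gives $Y\subset X$. Hence the pairs $(y,u)\in X\times L^2(\Omega)$ satisfying (2a) are exactly the pairs $(y,U(y))$ with $y$ in the linear space $Y$.

For $y,\tilde y\in Y$, we have $U(y)-U(\tilde y)=(A+c)(y-\tilde y)$, where $c:=\int_0^1\varphi'(\tilde y+\theta(y-\tilde y))\,\mathrm d\theta$ is bounded and non-negative. Therefore

$$
\|y-\tilde y\|_X\le K\|U(y)-U(\tilde y)\|.\tag{5}
$$

## 3 The smoothed optimality systems

### 3.1 The smoothed projection as a scalar control law

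Condition (2c) can be written as

$$
u=g_\varepsilon(-p),\qquad g_\varepsilon(t):=\tfrac1\nu\big(t-\mu P_\varepsilon(t/\mu)\big).\tag{6}
$$

**Lemma 2** (Properties of $g_\varepsilon$).

1. *For $\varepsilon\ge0$, the function $g_\varepsilon$ vanishes at $0$, is $\frac1\nu$-Lipschitz, and satisfies*
$$
|g_\varepsilon(t)-g_0(s)|\le\tfrac1\nu\big(|t-s|+\mu\sqrt\varepsilon\big)\qquad\text{for all }s,t\in\mathbb R.\tag{7}
$$
2. *For $\varepsilon>0$, it is an increasing homeomorphism of $\mathbb R$. Its inverse $h_\varepsilon$ and the convex $C^1$-function $H_\varepsilon(s):=\int_0^sh_\varepsilon(r)\,\mathrm dr$ satisfy*
$$
\nu|s|\le|h_\varepsilon(s)|\le\nu|s|+\mu,\qquad \tfrac\nu2s^2\le H_\varepsilon(s)\le\tfrac\nu2s^2+\mu|s|.\tag{8}
$$

*Proof.* For $\varepsilon>0$, the derivative $\rho_\varepsilon'$ is strictly increasing with values in $(-1,1)$. Thus (3) gives $0<P_\varepsilon'<1$ and $|P_\varepsilon|\le1$, that is,

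$$
0<g_\varepsilon'<1/\nu,\qquad|\nu g_\varepsilon(t)-t|\le\mu .
$$

Together with $g_\varepsilon(0)=0$, this proves Point 2 and the Lipschitz bound for $\varepsilon>0$. From $0\le\rho_\varepsilon-\rho_0\le\sqrt\varepsilon$ we get $|g_\varepsilon-g_0|\le\mu\sqrt\varepsilon/\nu$. This extends the Lipschitz bound to $\varepsilon=0$ and gives (7). $\square$

### 3.2 Existence of solutions

For $\varepsilon>0$, consider the auxiliary problem

$$
\min_{y\in Y}\ E_\varepsilon(y):=\tfrac12\|y-y_d\|^2+\int_\Omega H_\varepsilon(U(y))\,\mathrm dx.\tag{9}
$$

This is the control problem of [3, Theorem 2], parametrized by the state. Indeed, the control cost there has derivative $\nu s+\mu d$ at $s$, where $d$ is defined by $d=P_\varepsilon(d+\nu s/\mu)$. That equation is equivalent to $g_\varepsilon(\nu s+\mu d)=s$, and hence to $\nu s+\mu d=h_\varepsilon(s)$.

**Theorem 1** (Solvability and uniform bounds). *For every $\varepsilon>0$, problem (9) has a global minimizer. Each global minimizer $y$, together with $u=U(y)$ and the solution $p$ of (2b), solves (2). For these solutions, $\|u\|$, $\|y\|_X$ and $\|p\|_X$ are bounded independently of $\varepsilon$.*

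*Proof.* *Bounds.* If $E_\varepsilon(y)\le E_\varepsilon(0)$, then (8) gives

$$
\tfrac\nu2\|U(y)\|^2\le E_\varepsilon(0)\le J(0,U(0)).
$$

Now (5) with $\tilde y=0$ bounds $\|y\|_X$, and Lemma 1 applied to (2b) bounds $\|p\|_X$. None of these bounds depends on $\varepsilon$.

*Existence.* Take a minimizing sequence with $E_\varepsilon(y_k)\le E_\varepsilon(0)$. Along a subsequence, $u_k:=U(y_k)\rightharpoonup u$ in $L^2(\Omega)$, and $y_k\to y$ weakly in $H_0^1(\Omega)$, strongly in $L^2(\Omega)$ and a.e. Since the $y_k$ are uniformly bounded, $\varphi(y_k)\to\varphi(y)$ in $L^2(\Omega)$. Hence $Ay=f+u-\varphi(y)$, so $y\in Y$ and $u=U(y)$. By convexity,

$$
\int_\Omega H_\varepsilon(u_k)\,\mathrm dx\ge\int_\Omega H_\varepsilon(u)\,\mathrm dx+(h_\varepsilon(u),u_k-u).
$$

The last term tends to zero because $h_\varepsilon(u)\in L^2(\Omega)$. Thus $y$ is a minimizer.

*Stationarity.* Let $y$ be any minimizer, $u=U(y)$ and $B:=A+\varphi'(y)$. By Lemma 1, $B$ maps $Y$ onto $L^2(\Omega)$. Let $p\in Y$ solve $Bp=y-y_d$.

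Fix $z\in Y$. For $|t|\le1$, both $U(y+tz)$ and its pointwise $t$-derivative are dominated by $|u|+|Az|+C\in L^2(\Omega)$, since $y$ and $z$ are bounded. By (8), we may therefore differentiate under the integral. The symmetry of $B$ gives

$$
0=\frac{\mathrm d}{\mathrm dt}E_\varepsilon(y+tz)\Big|_{t=0}=(y-y_d,z)+(h_\varepsilon(u),Bz)=(p+h_\varepsilon(u),Bz).
$$

As $B$ is onto, $h_\varepsilon(u)=-p$, which is (6). $\square$

**Remark 1** (The solution operator). The statement in [3] is phrased with the control-to-state map $S=U^{-1}$, which we did not need. Its existence on all of $L^2(\Omega)$ follows from the same argument. Given $v\in L^2(\Omega)$, minimize $\frac12\|U(y)-v\|^2$ over $Y$. A minimizer satisfies $(U(y)-v,Bz)=0$ for all $z\in Y$, so $U(y)=v$. Uniqueness follows from (5).

### 3.3 Convergence analysis

We come to the main result.

**Theorem 2** (Convergence). *Let $\varepsilon_k\to0$ and let $(u_k,y_k,p_k)$ be arbitrary solutions of (2) for $\varepsilon=\varepsilon_k$. Suppose that $p_k\rightharpoonup p$ in $H_0^1(\Omega)$, or merely that $p_k\to p$ in $L^2(\Omega)$. Then there is a solution $(u,y,p)$ of (2) for $\varepsilon=0$ such that*

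$$
y_k\to y\ \text{ and }\ p_k\to p\ \text{ in }H_0^1(\Omega)\cap L^\infty(\Omega),\qquad u_k\to u\ \text{ in }L^\infty(\Omega).
$$

*Proof.* By Rellich's theorem, $p_k\to p$ in $L^2(\Omega)$ in either case. By (7), $u_k=g_{\varepsilon_k}(-p_k)$ converges in $L^2(\Omega)$ to $u:=g_0(-p)$. By (5),

$$
\|y_k-y_l\|_X\le K\|u_k-u_l\|,
$$

so $(y_k)$ has a limit $y$ in $X$. Since $\varphi$ and $\varphi'$ are uniformly continuous on bounded intervals, $\varphi(y_k)\to\varphi(y)$ and $\varphi'(y_k)\to\varphi'(y)$ in $L^\infty(\Omega)$. Consequently,

$$
Ap_k=y_k-y_d-\varphi'(y_k)p_k\ \longrightarrow\ y-y_d-\varphi'(y)p\quad\text{in }L^2(\Omega).
$$

By Lemma 1 with $c=0$, $(p_k)$ is a Cauchy sequence in $X$, so $p_k\to p$ in $X$. Then (7) gives $u_k\to u$ in $L^\infty(\Omega)$. Every term in (2a) and (2b) converges strongly, so the limit satisfies both equations, and (2c) holds by the definition of $u$. $\square$

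**Remark 2** (Accumulation points). Applying Theorem 2 to any subsequence along which $(y_k,p_k)$ converges weakly in $H_0^1(\Omega)^2$ gives [3, Theorem 3]. As in the proof there, the two limits are taken along a common subsequence. For the solutions from Theorem 1, such subsequences exist by the uniform bounds, which gives [3, Lemma 9]. In particular, (2) is also solvable for $\varepsilon=0$.

It remains to treat the rate of convergence, for which we assume $\varphi\in C^2(\mathbb R)$. Let $V:=H_0^1(\Omega)^2$. For $x=(y,p)\in X^2$, set

$$
F_\varepsilon(x):=\begin{bmatrix}Ay+\varphi(y)-f+\frac1\nu\big(p+\mu P_\varepsilon(-p/\mu)\big)\\ Ap+\varphi'(y)p-y+y_d\end{bmatrix}\in V'.
$$

After elimination of $u$, system (2) reads $F_\varepsilon(x)=0$. For $\varepsilon>0$, its linearization is

$$
F_\varepsilon'(x):=\begin{bmatrix}A+\varphi'(y)&\frac1\nu\big(1-P_\varepsilon'(-p/\mu)\big)\\ \varphi''(y)p-1&A+\varphi'(y)\end{bmatrix}\in\mathcal L(V,V').
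$$

**Theorem 3** (Convergence rate). *In the setting of Theorem 2, let $\varphi\in C^2(\mathbb R)$ and $\varepsilon_k>0$, and write $x_k=(y_k,p_k)$ and $x=(y,p)$. If the operators $F'_{\varepsilon_k}(x_k)$ have inverses of norm at most $M$, then*

$$
\limsup_{k\to\infty}\frac{\|x-x_k\|_V}{\sqrt{\varepsilon_k}}\le\frac{M\mu}{\nu}|\Omega|^{1/2}.\tag{10}
$$

*Proof.* Put

$$
R_k:=F_0(x)-F_{\varepsilon_k}(x_k)-F_{\varepsilon_k}'(x_k)(x-x_k).
$$

The first two terms vanish, so $\|x-x_k\|_V\le M\|R_k\|_{V'}$. We estimate $R_k$ in $L^2(\Omega)^2$, whose norm dominates that of $V'$.

The affine parts of $F_\varepsilon$ cancel in $R_k$. The map $(y,p)\mapsto(\varphi(y),\varphi'(y)p)$ is $C^1$ on $\mathbb R^2$, and $x_k\to x$ uniformly, so its contribution has norm $o(1)\|x-x_k\|_V$. What remains is $\frac{\mu}{2\nu}(r_k^+-r_k^-)$ in the first component, where

$$
r_k^\pm:=|s|-\rho_{\varepsilon_k}(s_k)-\rho_{\varepsilon_k}'(s_k)(s-s_k),\qquad s:=-\frac p\mu\pm1,\quad s_k:=-\frac{p_k}\mu\pm1.
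$$

Fix one of the two signs. Let $\sigma_k:=\operatorname{sign}s$ where $s\ne0$, and $\sigma_k:=\rho'_{\varepsilon_k}(s_k)$ where $s=0$. The functions $\omega_k:=\sigma_k-\rho_{\varepsilon_k}'(s_k)$ satisfy $|\omega_k|\le2$ and tend to zero a.e., hence also in $L^3(\Omega)$. Moreover,

$$
-\sqrt{\varepsilon_k}\le|s|-\rho_{\varepsilon_k}(s)\le r_k^\pm\le\omega_k\,(s-s_k).
$$

Here the middle inequality is the convexity of $\rho_{\varepsilon_k}$, and the last one follows from $|s|=\sigma_ks$ and $\rho_{\varepsilon_k}(s_k)\ge\sigma_ks_k$. By Hölder's inequality,

$$
\|r_k^\pm\|\le|\Omega|^{1/2}\sqrt{\varepsilon_k}+\tfrac1\mu\|\omega_k\|_{L^3}\|p-p_k\|_{L^6}.
$$

Using the Sobolev inequality, we arrive at

$$
\|x-x_k\|_V\le\frac{M\mu}\nu|\Omega|^{1/2}\sqrt{\varepsilon_k}+o(1)\|x-x_k\|_V .
$$

Absorbing the last term proves (10). $\square$

**Remark 3** (Families of solutions). Suppose that solutions $x(\varepsilon)$ converge to $x$ in $V$ and that the inverses of $F_\varepsilon'(x(\varepsilon))$ are uniformly bounded. Then (10) holds along every sequence $\varepsilon_k\to0$, so $\|x-x(\varepsilon)\|_V=\mathcal O(\sqrt\varepsilon)$. This is [3, Theorem 4]. The hypothesis there is printed for $\partial_\varepsilon F$, but the operator inverted in its proof is $\partial_xF=F_\varepsilon'$. Our argument needs no continuity of $\varepsilon\mapsto x(\varepsilon)$ for $\varepsilon>0$.

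The last result contains [3, Corollary 1], without its restriction to global minimizers.

**Theorem 4** (Large $\nu$). *Let $\varphi\in C^2(\mathbb R)$. There is a $\nu_0>0$ such that, for all $\nu\ge\nu_0$ and $\varepsilon\ge0$, system (2) has exactly one solution $(u_\varepsilon,y_\varepsilon,p_\varepsilon)$, and*

$$
\|y_\varepsilon-y_0\|_X+\|p_\varepsilon-p_0\|_X\le\mu|\Omega|^{1/2}\sqrt\varepsilon .
$$

*Proof.* Solutions exist by Theorem 1 and Remark 2. By Lemmas 1 and 2 and (5), every solution satisfies

$$
\|u\|\le\tfrac1\nu\|p\|,\qquad\|y\|_X\le K\big(\|u\|+\|U(0)\|\big),\qquad\|p\|_X\le K\big(\|y\|+\|y_d\|\big).
$$

For $\nu\ge2K^2$, these inequalities give $\|y\|_X,\|p\|_X\le R$ with $R$ independent of $\nu$ and $\varepsilon$. Two solutions, possibly for different smoothing parameters, satisfy

$$
\big(A+\varphi'(y)\big)(p-\tilde p)=y-\tilde y-\big(\varphi'(y)-\varphi'(\tilde y)\big)\tilde p .
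$$

Lemma 1 and (5) therefore yield

$$
e:=\|y-\tilde y\|_X+\|p-\tilde p\|_X\le L\|u-\tilde u\|,\qquad L:=K+K^2\Big(1+R\max_{[-R,R]}|\varphi''|\Big).
$$

Take $\nu_0:=2L\ge2K^2$. If the two parameters agree, the Lipschitz bound of Lemma 2 gives $e\le e/2$, which proves uniqueness. If they are $\varepsilon$ and $0$, then (7) gives $e\le\frac12\big(e+\mu|\Omega|^{1/2}\sqrt\varepsilon\big)$, which is the claimed estimate. $\square$

## 4 Conclusion

The solvability and convergence results of [3] follow from Stampacchia's linear estimate and elementary properties of the scalar function $g_\varepsilon$. Its monotonicity provides a variational problem on a linear space of states. Its Lipschitz continuity and uniform convergence to $g_0$ turn $L^2$-convergence of the adjoint states into strong convergence of all variables. No boundary regularity is used, and a second derivative of $\varphi$ is needed only in Theorems 3 and 4.

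## References

[1] E. Casas, R. Herzog, G. Wachsmuth: Optimality conditions and error analysis of semilinear elliptic control problems with $L^1$ cost functional. SIAM J. Optim. 22, 795–820 (2012).

[2] X. Chen, L. Qi, D. Sun: Global and superlinear convergence of the smoothing Newton method and its application to general box constrained variational inequalities. Math. Comp. 67, 519–540 (1998).

[3] G. Ciaramella, M. Kartmann, G. Müller: Solving semi-linear elliptic optimal control problems with $L^1$-cost via regularization and RAS-preconditioned Newton methods. Numer. Algorithms (2025), doi:10.1007/s11075-025-02209-3. Statement numbers refer to arXiv:2411.00546.

[4] C. Grossmann, H. Kunz, R. Meischner: Elliptic control by penalty techniques with control reduction. In: System Modeling and Optimization, IFIP Adv. Inf. Commun. Technol. 312, 251–267. Springer (2009).

[5] M. Hintermüller, K. Ito, K. Kunisch: The primal-dual active set strategy as a semismooth Newton method. SIAM J. Optim. 13, 865–888 (2002).

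[6] D. Kinderlehrer, G. Stampacchia: An Introduction to Variational Inequalities and Their Applications. Academic Press (1980).

[7] W. Liu, W. Gong, N. Yan: A new finite element approximation of a state-constrained optimal control problem. J. Comput. Math. 27, 97–114 (2009).

[8] I. Neitzel, U. Prüfert, T. Slawig: A smooth regularization of the projection formula for constrained parabolic optimal control problems. Numer. Funct. Anal. Optim. 32, 1283–1315 (2011).

[9] L. Qi, D. Sun, G. Zhou: A new look at smoothing Newton methods for nonlinear complementarity problems and box constrained variational inequalities. Math. Program. 87, 1–35 (2000).

[10] R. T. Rockafellar: Convex Analysis. Princeton University Press (1970).

[11] G. Stadler: Elliptic optimal control problems with $L^1$-control cost and applications for the placement of control devices. Comput. Optim. Appl. 44, 159–181 (2009).

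[12] G. Stampacchia: Le problème de Dirichlet pour les équations elliptiques du second ordre à coefficients discontinus. Ann. Inst. Fourier 15, 189–257 (1965).

[13] F. Tröltzsch: Optimal Control of Partial Differential Equations: Theory, Methods and Applications. American Mathematical Society (2010). German original: Vieweg (2005).

[14] D. Wachsmuth: A globalized inexact semismooth Newton method for strongly convex optimal control problems. arXiv:2503.21612 (2025).

[15] G. Wachsmuth, D. Wachsmuth: Convergence and regularization results for optimal control problems with sparsity functional. ESAIM Control Optim. Calc. Var. 17, 858–886 (2011).

[16] M. Weiser, T. Gänzler, A. Schiela: A control reduced primal interior point method for a class of control constrained optimal control problems. Comput. Optim. Appl. 41, 127–145 (2008).
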